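\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\title{{\Large\sf Almost Sure Finite Convergence of the Lifted Lasserre Hierarchy\\ for Nonconvex Piecewise Polynomial Losses over Wasserstein Balls}}
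\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lifted Lasserre hierarchy of Dizon, Huang, Chuong, Li and Jeyakumar converges asymptotically to the smallest expectation of a piecewise polynomial loss over a Wasserstein ball. We prove that the convergence is almost surely finite, with no convexity, Hessian or genericity assumption on the loss. Suppose that the constraints of the support satisfy a Lipschitz error bound. If the samples avoid one fixed algebraic hypersurface, then the hierarchy is exact at a finite order for every radius at which the Wasserstein constraint affects the optimal value. For samples with bounded densities, this order is polynomial in the sample size with high probability. The moment relaxations also return worst-case distributions. For small radii, an explicit order suffices. Finally, almost sure finite convergence for all losses, at all but finitely many such radii, is equivalent to Abadie's constraint qualification.
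\end{abstract}

\section{Introduction}

The subject of this paper is the expectation problem
\begin{equation}\tag{EP}\label{EP}
V(\eps):=\min_{\mathbb Q\in\mathbb B_\eps(\widehat{\mathbb P})}\mathbb E^{\mathbb Q}[g(\xi)],
\qquad g=\min_{1\le k\le K}G_k,\quad G_k=\max_{1\le j\le J}g_j^{(k)},
\end{equation}
where the pieces $g_j^{(k)}$ are polynomials. The support is a compact set $\Xi=\{\xi\in\R^m:h_\ell(\xi)\ge0,\ 1\le\ell\le L\}$ with polynomial $h_\ell$. The set $\mathbb B_\eps(\widehat{\mathbb P})$ consists of the distributions on $\Xi$ within quadratic Wasserstein distance $\eps>0$ of the empirical distribution of samples $a_1,\dots,a_N\in\Xi$.

Let $g_*=\min_\Xi g$ and $\Xi_*=\arg\min_\Xi g$. We call
\[
\beps:=\Big(\avg\dist(a_i,\Xi_*)^2\Big)^{1/2}
\]
the \emph{saturation radius}. For $\eps\ge\beps$ all the mass can be moved to $\Xi_*$, so $V(\eps)=g_*$ and the data play no role. The distributionally robust regime is thus $0<\eps<\beps$.

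\textbf{Motivation.} Dizon, Huang, Chuong, Li and Jeyakumar \cite{DHCLJ} introduced a hierarchy of semi-definite programs (SDPs) for \eqref{EP} and proved that its values tend to $V(\eps)$ \cite[Theorem 3.4]{DHCLJ}. They obtained finite convergence, for a companion hierarchy, when all $g_j^{(k)}$ and $-h_\ell$ are convex and Slater and Hessian conditions hold \cite[Theorem 4.1]{DHCLJ}. Both of their numerical models have nonconvex cubic pieces and fall outside that theorem. We ask whether a finite level is exact for an arbitrary loss, and how large that level is.

\textbf{Approach and methodology.} Duality reduces \eqref{EP} to the problems $\min_\Xi\{g+\lambda|\xi-a_i|^2\}$, in which the sample acts as a linear perturbation. For a fixed $\lambda$, generic perturbations are known to give well-behaved minimizers \cite{DIL,LP}. This does not suffice here. The optimal $\lambda$ depends on the samples, and as $\eps$ varies the minimizers tie and lose strict complementarity. Also, the active gradients of the lifted constraints may be linearly dependent for an open set of samples. We show that the degeneracies which obstruct a sum-of-squares (SOS) certificate have codimension two in $(a,\lambda)$. Almost every sample therefore avoids them for all $\lambda>0$.

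\textbf{The Lasserre hierarchy of SDP relaxations.} Building on Scheiderer \cite{Sch} and Marshall \cite{Mar}, Nie \cite{Nie} proved finite convergence under linear independence, strict complementarity and second-order sufficiency. These conditions hold for generic polynomials. Huang, Nie and Yuan \cite{HNY} treat generalized moment problems under such conditions, and Huang \cite{Huang} bounds the exact order under them, with an exponent that grows as the conditioning deteriorates. Uniform orders for interior minimizers appear in \cite{KS}. Without optimality conditions, the sharp worst-case errors announced in \cite{Opt} decay polynomially and do not vanish. For Wasserstein problems with $J=1$, Zhang and Zhong \cite{ZZ} bound the gap at a fixed order by $O(\eps)$. They obtain $O(\eps^2)$ for a single polynomial with SOS-concave constraints, and zero gap in some special cases. Their setting includes unbounded supports.

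\textit{\textsf{Key contributions.}}
\begin{itemize}
\item Under an error bound for the $h_\ell$, and for \emph{every} loss, the hierarchy of \cite{DHCLJ} converges finitely for almost all samples, simultaneously for \emph{all} $\eps<\beps$ (Theorem \ref{thm:main}). The exact order is polynomial in $N$ and $1/(\beps-\eps)$ with high probability (Corollary \ref{cor:prob}).
\item The moment relaxations yield optimal distributions (Corollary \ref{cor:rec}). Their recovery was listed as a future direction in \cite[Section 6]{DHCLJ}.
\item At an explicit order, the gap is $O(\eps^2)$ for all samples, and it is zero below an explicit radius. For convex pieces and constraints, the exact order is bounded in terms of $\beps-\eps$ alone (Theorem \ref{thm:uniform}).
\item Abadie's condition characterizes almost sure finite convergence at all but finitely many radii below $\beps$ (Theorem \ref{thm:abadie}). Examples show that the restrictions in Theorem \ref{thm:main} are needed.
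\end{itemize}

\textit{\textsf{Originality.}} The main new step is the analysis of the whole ray $\lambda>0$ in Section \ref{sec:exc}, which needs neither linear independence nor strict complementarity. Lemma \ref{lem:dim} is an analogue of known dimension bounds for conjugate points on cut loci \cite{CMS,IT}. Lemma \ref{lem:remove} quantifies the principle of Scheiderer and Marshall that multiples of $f^2$ can be removed from a certificate for $f$ \cite[Chapter 9]{Mar}. The augmented Lagrangian, interpolation and division used in Proposition \ref{prop:stable} also appear in \cite{Huang}. Exactness under strong regularization, as in Lemma \ref{lem:large}, has precedents in \cite{CAPT,CZ}.

\textit{\textsf{Organization.}} Section \ref{sec:pre} fixes the setting and Section \ref{sec:main} proves the main theorem. Section \ref{sec:unif} treats convex pieces and small radii. Section \ref{sec:sharp} examines the hypotheses, and Section \ref{sec:end} concludes.

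\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and $\|P\|$ for the sum of the absolute coefficients of a polynomial $P$. For a tuple $c=(c_i)$ of polynomials in $z\in\R^n$, let $Z(c)=\{z:c_i(z)\ge0\ \forall i\}$. The cone $\Q_{2r}(c)$ consists of the sums $\sigma_0+\sum_i\sigma_ic_i$ with SOS $\sigma_i$ and all terms of degree at most $2r$. Put $\Q(c)=\bigcup_r\Q_{2r}(c)$. Unless stated otherwise, the positive constants $C,\theta$ depend only on the pieces, the $h_\ell$ and the bounds $\tau^{(k)}_1,\tau^{(k)}_2$ below. They may change from line to line.

We use the standard properties of semi-algebraic sets \cite{BCR}: quantifier elimination, finite partitions into smooth manifolds, semi-algebraic selection, generic smoothness, the dimension formula for fibres, uniform bounds on finite fibres, polynomial growth in one variable, and the {\L}ojasiewicz inequality.

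\subsection{Wasserstein Duality and the Lifted Hierarchy}

The following assumption holds throughout.

\begin{assumption}[\textbf{Archimedean condition}]\label{ass:arch}
There are $R>0$ and $r_0\ge1$ with $R-|\xi|^2\in\Q_{2r_0}(h)$.
\end{assumption}

Set $e(a,\lambda)=\min_{\xi\in\Xi}\{g(\xi)+\lambda|\xi-a|^2\}$, a continuous semi-algebraic function. By \cite{GK} and \cite[Lemma 2.1]{DHCLJ},
\begin{equation}\label{dual}
V(\eps)=\max_{\lambda\ge0}\Phi_\eps(\lambda),\qquad \Phi_\eps(\lambda)=-\lambda\eps^2+\avg e(a_i,\lambda).
\end{equation}

\begin{lemma}[\textbf{Size of the dual variable}]\label{lem:lambda}
If $\eps<\beps$, every maximizer in \eqref{dual} satisfies $\lambda\ge C^{-1}(\beps-\eps)^\theta$. If $\eps>\beps$, the only maximizer is $\lambda=0$.
\end{lemma}

\begin{proof}
Testing $e(a_i,\lambda)$ at a nearest point of $\Xi_*$ gives $g_*\le V(\eps)\le g_*+\lambda(\beps^2-\eps^2)$. This proves the second claim. The {\L}ojasiewicz inequality gives $g-g_*\ge C^{-1}\dist(\cdot,\Xi_*)^\theta$ on $\Xi$ for some $\theta\ge2$. For $\mathbb Q\in\mathbb B_\eps(\widehat{\mathbb P})$, the triangle inequality in $L^2$ gives $(\mathbb E^{\mathbb Q}\dist(\xi,\Xi_*)^2)^{1/2}\ge\beps-\eps$. So $V(\eps)-g_*\ge C^{-1}(\beps-\eps)^\theta$ by Jensen's inequality. Finally, $\beps\le\diam\Xi$.
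\end{proof}

Fix numbers with $\tau_2^{(k)}<g_j^{(k)}<\tau_1^{(k)}$ on $\Xi$ for all $j$. In the variables $z=(\xi,t)$, the $k$th \emph{block} of constraints is
\[
c^{(k)}=\big(h_1,\dots,h_L,\ t-g^{(k)}_1,\dots,t-g^{(k)}_J,\ \tau_1^{(k)}-t,\ t-\tau^{(k)}_2\big).
\]
Write $Z_k=Z(c^{(k)})$, $\Q^{(k)}=\Q(c^{(k)})$ and $\Gamma_k=\{(\xi,G_k(\xi)):\xi\in\Xi\}\subset Z_k$. Each $\Q^{(k)}$ is Archimedean. Indeed, omitting $k$,
\[
\tau_1^2+\tau_2^2-t^2=(t-\tau_1-\tau_2)^2+\tfrac{2}{\tau_1-\tau_2}\big[(t-\tau_2)^2(\tau_1-t)+(\tau_1-t)^2(t-\tau_2)\big].
\]
The hierarchy of \cite{DHCLJ} is
\begin{equation}\tag{AD$_r$}\label{AD}
\max_{\lambda\ge0,\ \alpha\in\R^N}\Big\{-\lambda\eps^2+\avg\alpha_i\ :\ t+\lambda|\xi-a_i|^2-\alpha_i\in\Q^{(k)}_{2r}\ \ \forall i,k\Big\}.
\end{equation}
We call it \emph{exact} if some feasible point has value $V(\eps)$. Define
\[
f_{a,\lambda}(\xi,t)=t+\lambda|\xi-a|^2-e(a,\lambda).
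\]
This polynomial is nonnegative on each $Z_k$, and its local minimizers on $Z_k$ lie on $\Gamma_k$. Feasibility in \eqref{AD} implies $\alpha_i\le e(a_i,\lambda)$. Hence
\begin{equation}\label{crit}
\text{\eqref{AD} is exact}\iff\text{some maximizer $\lambda$ of $\Phi_\eps$ has $f_{a_i,\lambda}\in\Q^{(k)}_{2r}$ for all $i,k$.}
\end{equation}
If $\Xi$ has interior points, the cones $\Q^{(k)}_{2r}$ are closed \cite[Theorem 2.5.2]{NieBook}. Since $\alpha_i\le g(a_i)$, the superlevel sets of \eqref{AD} are then compact. So in that case failure of exactness means a positive gap.

\subsection{Positive Polynomials and Constraint Qualifications}

We need the following consequence of \cite[Theorem 1.7]{BM}. For $n=1$, add a bounded dummy variable.

\begin{proposition}[\textbf{Effective Putinar Positivstellensatz}]\label{prop:BM}
Let $\Q(c)$ be Archimedean and $Z(c)\ne\emptyset$, and fix $D$. There are $C,\theta$, depending on $c$ and $D$, with the following property. If $T\ge1$, $\deg P\le D$, $\|P\|\le T$ and $P\ge1/T$ on $Z(c)$, then $P\in\Q_{2r}(c)$ for $r\ge CT^\theta$.
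\end{proposition}

Let $f$ be a polynomial and $z\in Z(c)$. A \emph{multiplier} at $z$ is a vector $\mu\ge0$ with $\mu_ic_i(z)=0$ for all $i$ and $\nabla f(z)=\sum_i\mu_i\nabla c_i(z)$. Put
\[
H_\mu=\nabla^2f(z)-\sum_i\mu_i\nabla^2c_i(z),\qquad W_I=\{w:\nabla c_i(z)^\top w=0\ \forall i\in I\}.
\]
The \emph{linearized cone} consists of the $w$ with $\nabla c_i(z)^\top w\ge0$ for all active $i$. Such a $w$ is \emph{critical} if also $\nabla f(z)^\top w=0$. Critical vectors lie in $W_{\supp\mu}$ for every multiplier $\mu$.

We call $\mu$ \emph{definite} if $H_\mu$ is positive definite on $W_{\supp\mu}$. By the classical second-order sufficient condition, $z$ is then a strict local minimizer with quadratic growth.

\emph{Abadie's condition} says that at every point of $\Xi$ the linearized cone of $h$ equals the tangent cone of $\Xi$. It follows from the next assumption.

\begin{assumption}[\textbf{Error bound}]\label{ass:eb}
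$\dist(\xi,\Xi)\le C\sum_\ell(-h_\ell(\xi))_+$ on a neighbourhood of $\Xi$.
\end{assumption}

The error bound holds for polytopes given by affine inequalities, and under the Mangasarian--Fromovitz condition \cite{Rob}. In particular, it holds for concave $h_\ell$ under Slater's condition, as assumed in \cite[Theorem 4.1]{DHCLJ}.

\begin{lemma}[\textbf{Multipliers}]\label{lem:mult}
Let $z\in\Gamma_k$ be a local minimizer of a polynomial $f$ on $Z_k$.
\begin{enumerate}
\item[(i)] Under Abadie's condition, there is a multiplier at $z$.
\item[(ii)] Under Assumption \ref{ass:eb}, there is one with $|\mu|\le C|\nabla f(z)|$. Moreover, for each critical $w$, some multiplier satisfies $w^\top H_\mu w\ge0$.
\end{enumerate}
\end{lemma}

These facts are classical. Appendix \ref{app} verifies them for the lifted constraints.

\section{Expectation Problems: Finitely Converging SDPs}\label{sec:main}

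\subsection{A Stable Representation of Nonnegative Polynomials}

In this subsection $c$ is any tuple in $n$ variables with $\Q(c)$ Archimedean and $Z=Z(c)\ne\emptyset$. We work with certificates of fixed degree, because their existence is a semi-algebraic condition.

\begin{definition}[\textbf{Bounded certificate}]
Let $T\ge1$ and $\deg f\le D$. A $(D,T)$-certificate for $f$ is an identity
\[
f+Tf^2=q+\sum_{j=1}^DP_jw_j^2,
\]
where $q\in\Q_{2D}(c)$, the polynomials $P_j,w_j$ have degree at most $D$, $\|P_j\|\le T$, and $P_j\ge1/T$ on $Z$.
\end{definition}

A certificate persists when $D$ or $T$ is increased, since a multiple of $f^2$ can be added to $q$.

\begin{lemma}[\textbf{Removing the square}]\label{lem:remove}
Fix $D$ and $B_0$. There are $C,\theta$, depending on $c,D,B_0$, with the following property. If $f\ge0$ on $Z$, $\|f\|\le B_0$ and $f$ has a $(D,T)$-certificate, then $f\in\Q_{2r}(c)$ for $r\ge CT^\theta$.
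\end{lemma}

\begin{proof}
Choose $B\ge1$ with $B-f\ge1$ on $Z$ for all such $f$. Put $\nu=\lceil2BT\rceil$ and $\delta=B/(2\nu)\ge1/(6T)$. In one variable $y$, let
\[
\chi=1-y/B,\qquad \pi=B^{-1}\sum_{j=0}^{2\nu-1}\chi^j-T\chi^{2\nu}.
\]
Summing the geometric series gives
\begin{equation}\label{uni}
y=\chi^{2\nu}(y+Ty^2)+y^2\pi .
\end{equation}
On $[-\delta,B]$ we have $0\le\chi\le1+1/(2\nu)$. So $\chi^{2\nu}\le3\chi^j$ for $0\le j\le2\nu$, and therefore $\pi\ge0$ there. By the Markov--Luk\'acs theorem, $\pi=(y+\delta)\sigma_1+(B-y)\sigma_2$ with SOS $\sigma_1,\sigma_2$ of degree at most $2\nu$.

By Proposition \ref{prop:BM}, the polynomials $f+\delta$, $B-f$ and $P_j$ lie in $\Q(c)$ with degree polynomial in $T$. So does $f+Tf^2$. Now substitute $y=f$ in \eqref{uni}.
\end{proof}

Certificates will come from one identity. Suppose that $f=q+b^\top(n\delta I+\Delta)b$, where $b\in\R[z]^n$, $\delta>0$ and $\Delta$ is a symmetric polynomial matrix. Then for all $T_0,T_1$,
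\begin{equation}\label{assemble}
f+T_1f^2=q+\sum_{i,j=1}^n\sum_\pm\big(\delta\pm\Delta_{ij}+T_0f^2\big)\Big(\frac{b_i\pm b_j}2\Big)^2+\big(T_1-nT_0|b|^2\big)f^2 .
\end{equation}

\begin{proposition}[\textbf{Stable certificates}]\label{prop:stable}
Let $f_\nu\to f$ among polynomials of degree at most $d$. Suppose that $f\ge0$ on $Z$, with exactly $S<\infty$ zeros $z^1,\dots,z^S$ in $Z$. For each $s$, let $z^s_\nu\in Z$ satisfy $f_\nu(z^s_\nu)\ge0$, and let $\mu^s_\nu$ be a multiplier for $f_\nu$ at $z_\nu^s$. Assume that $(z^s_\nu,\mu^s_\nu)\to(z^s,\mu^s)$ with $\mu^s$ definite.

Then there is $T$ such that $f_\nu$ has a $(D,T)$-certificate for all large $\nu$. Here $D$ depends only on $c,d,S$. In particular, $f\in\Q(c)$.
\end{proposition}

\begin{proof}
If $S=0$, take $q=Tf_\nu^2$, $P_1=f_\nu$ and $w_1=1$. Let $S\ge1$. After an orthogonal change of variables, the $z^s$ have distinct first coordinates. The same then holds for the $z^s_\nu$ with $\nu$ large. All objects below have bounded degree and converge as $\nu\to\infty$. We denote limits by dropping $\nu$.

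Let $\varphi_{s,\nu}(z_1)$ be the Hermite interpolant that equals $1$ at $z^s_\nu$, equals $0$ at the other nodes, and has zero derivative at all nodes. Put
\[
F_\nu=f_\nu-\sum_s\varphi_{s,\nu}^2\Big[f_\nu(z^s_\nu)+\sum_i\mu^s_{\nu,i}(1-\rho c_i)^2c_i\Big].
\]
Then $f_\nu-F_\nu\in\Q(c)$, and $F_\nu$ and $\nabla F_\nu$ vanish at each $z^s_\nu$. In the limit,
\[
\nabla^2F(z^s)=H_{\mu^s}+4\rho\sum_i\mu^s_i\nabla c_i(z^s)\nabla c_i(z^s)^\top .
\]
Since $\mu^s$ is definite, Finsler's lemma lets us fix $\rho$ so that all these matrices are positive definite.

Let $b_{\nu,1}=\prod_s(z_1-z^s_{\nu,1})$. For $j\ge2$ let $b_{\nu,j}=z_j-p_{\nu,j}(z_1)$, where $p_{\nu,j}$ has degree less than $S$ and interpolates the $j$th coordinates of the nodes. The Jacobian of $b_\nu$ is invertible at each node. Substitute $z_j=b_{\nu,j}+p_{\nu,j}$ and divide repeatedly by the monic polynomial $b_{\nu,1}$. This gives
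\[
F_\nu=\sum_\beta u_{\beta,\nu}(z_1)\,b_\nu^\beta,\qquad \deg u_{\beta,\nu}<S,
\]
with boundedly many terms and convergent coefficients. Since $F_\nu$ vanishes at the nodes, $u_{0,\nu}=0$. Since $\nabla F_\nu$ vanishes there too, $u_{\beta,\nu}=0$ for $|\beta|=1$. Hence $F_\nu=b_\nu^\top A_\nu b_\nu$ with symmetric polynomial matrices $A_\nu\to A$.

At $z^s$ we have $\nabla^2F=2(Db)^\top A\,Db$, so $A(z^s)\succ0$. Choose $\delta>0$ with $A(z^s)\succeq n\delta I$ for all $s$, and set
\[
\Delta_\nu=A_\nu-n\delta I-\sum_s\varphi_{s,\nu}^2\big(A(z^s)-n\delta I\big).
\]
Then $f_\nu=q_\nu+b_\nu^\top(n\delta I+\Delta_\nu)b_\nu$, where $q_\nu\in\Q(c)$ has a representation of bounded degree.

The limit $\Delta$ vanishes at every zero of $f$ in $Z$. By compactness, there is $T_0$ such that all $\delta\pm\Delta_{ij}+T_0f^2$ are positive on $Z$. Choose $T_1$ with $T_1-nT_0|b|^2>0$ on $Z$. These inequalities persist, with a uniform margin, for large $\nu$. So \eqref{assemble} gives the certificates. The last claim follows from constant sequences and Lemma \ref{lem:remove}.
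\end{proof}

\subsection{The Exceptional Samples}\label{sec:exc}

Fix a block and omit $k$. Partition $\Gamma$ into finitely many smooth semi-algebraic manifolds $M$, called strata, such that on each stratum the active set is constant and every subfamily of the $\nabla c_i$ has constant rank.

Let $z=(x,G(x))\in M$ and $\cT=T_zM$. For a set $I$ of active indices we have $\cT\subseteq W_I$, since the active constraints vanish on $M$. We call $\dim W_I-\dim M$ the \emph{defect} of $I$. It is constant on $M$.

For $j=1,2$, let $\cD_j$ be the set of pairs $(z,p)\in\Gamma\times\R^m$ such that $(-p,1)\in\operatorname{span}\{\nabla c_i(z):i\in I\}$ for some active $I$ of defect at least $j$. For fixed $z$ and $I$, these $p$ form an empty set or an affine space of dimension $m-\dim W_I$. Hence
\begin{equation}\label{dimD}
\dim\cD_j\le m-j.
\end{equation}
Given $a$ and $\lambda>0$, put $p=2\lambda(a-x)$. Then $\nabla f_{a,\lambda}(z)=(-p,1)$ and
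\begin{equation}\label{shift}
f_{a,\lambda}(\xi,t)=t-p^\top\xi+\lambda|\xi-x|^2+\text{const},\qquad a=x+\frac p{2\lambda}.
\end{equation}
Call a local minimizer $z$ of $f_{a,\lambda}$ on $Z$ \emph{firm} if it also locally minimizes $f_{a,\lambda}-\gamma|\xi-x|^2$ on $Z$ for some $\gamma>0$.

We define three semi-algebraic sets. They consist of the $a\in\R^m$ for which there are $\lambda>0$ and $z\in\Gamma$ such that, respectively:
\begin{itemize}
\item[$E_1$:] $(z,p)\in\cD_2$;
\item[$E_2$:] $(z,p)\in\cD_1$, and $z$ is a local minimizer of $f_{a,\lambda}$ on $Z$ that is not firm;
\item[$E_3$:] $z$ is a local minimizer of $f_{a,\lambda}$ on its stratum $M$, and the Hessian of $f_{a,\lambda}|_M$ at $z$ is singular.
\end{itemize}

\begin{lemma}[\textbf{Dimension of the exceptional sets}]\label{lem:dim}
Each of $E_1,E_2,E_3$ has dimension less than $m$.
\end{lemma}

\begin{proof}
The set $E_1$ is an image of $\cD_2\times(0,\infty)$, so \eqref{dimD} applies. For $E_2$, formula \eqref{shift} shows that, for given $(z,p)$, at most one $\lambda$ makes $z$ a local minimizer that is not firm. So $\dim E_2\le\dim\cD_1$.

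Suppose that $E_3$ has an interior point. By semi-algebraic selection and generic smoothness, on some open set of $a$ we may choose $z$ and $\lambda$ smoothly, with $z$ in one chart $u\mapsto(x(u),t(u))$ of one stratum. The derivative $Dx$ is injective, because $t$ equals one piece $g_j(x)$ on the stratum. Put
\[
F(u;a,\lambda)=t(u)+\lambda|x(u)-a|^2,
\]
and let $D$ denote differentiation in $u$. Along the selection, $DF=0$ and $D^2F\succeq0$.

Fix one $a$, and let $\bar x$ be the corresponding value of $x$. Take $w\ne0$ in the kernel of $D^2F$ and put $\widehat w=Dx\,w\ne0$. For a direction $\dot a$, let $\dot u,\dot\lambda$ be the derivatives of the selection. The induced variation of $F$ at fixed $u$ is
\[
\dot F(u)=\dot\lambda|x(u)-a|^2-2\lambda(x(u)-a)^\top\dot a .
\]
Differentiating $DF=0$ gives $D^2F\,\dot u+D\dot F=0$. Pairing with $w$ yields
\[
\dot\lambda\,(\bar x-a)^\top\widehat w=\lambda\,\dot a^\top\widehat w .
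\]
The choice $\dot a=\widehat w$ shows that $(\bar x-a)^\top\widehat w\ne0$. From now on take $\dot a=\bar x-a$. Then $\dot\lambda=\lambda$, and so
\[
\dot F(u)=\lambda\big(|x(u)-\bar x|^2-|\bar x-a|^2\big).
\]
In particular $D\dot F=0$ at our point, so $\dot u\in\ker D^2F$.

Along the selection, $D^2F[w,w]$ is nonnegative and vanishes at $a$. Its derivative there is therefore zero:
\[
D^3F[w,w,\dot u]+2\lambda|\widehat w|^2=0 .
\]
At a local minimizer, however, $D^3F[v,v,v]=0$ for every $v\in\ker D^2F$. By polarization, $D^3F[w,w,\dot u]=0$. This is a contradiction.
\end{proof}

By Lemma \ref{lem:dim}, the sets $E_1,E_2,E_3$ of all $K$ blocks lie in the zero set of a nonzero polynomial. We fix such a zero set and call it $E$.

\begin{proposition}[\textbf{Definite multipliers along the whole ray}]\label{prop:def}
Let Assumption \ref{ass:eb} hold. Let $a\notin E$ and $\lambda>0$, and let $z$ be a local minimizer of $f=f_{a,\lambda}$ on $Z$.
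\begin{enumerate}
\item[(i)] There is a definite multiplier at $z$.
\item[(ii)] Let $\mu_\nu$ be a multiplier for $f_{a_\nu,\lambda_\nu}$ at $z_\nu\in Z$, and let $(a_\nu,\lambda_\nu,z_\nu,\mu_\nu)\to(a,\lambda,z,\mu)$. Along a subsequence, the $\mu_\nu$ can be replaced by multipliers that converge to a definite one.
\end{enumerate}
\end{proposition}

\begin{proof}
For every multiplier $\mu$, the restriction of $H_\mu$ to $\cT$ is the Hessian of $f|_M$. It is positive definite because $a\notin E_3$. The support of every multiplier has defect at most one, because $a\notin E_1$.

Multipliers exist and form a convex set, so there is one, $\mu^\circ$, whose support $I^\circ$ contains all other supports. Put $W=W_{I^\circ}$.

Let $\zeta$ be a difference of two multipliers. By constant rank, it extends to a smooth function $\zeta(y)$ of $y\in M$ near $z$, supported in $I^\circ$, with $\sum_i\zeta_i(y)\nabla c_i(y)=0$. Differentiating along $v\in\cT$ shows that $\sum_i\zeta_i\nabla^2c_i(z)v$ is orthogonal to $W$. Therefore
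\begin{equation}\label{cross}
v^\top H_\mu w\ \text{ does not depend on the multiplier }\mu\qquad(v\in\cT,\ w\in W).
\end{equation}

(i) We find a definite multiplier $\mu^*$ with support $I^\circ$. If $W=\cT$, take $\mu^*=\mu^\circ$. Otherwise $\dim W=\dim\cT+1$, and $z$ is firm because $a\notin E_2$.

We claim that for every $w\in W$, either $w$ or $-w$ is critical. This is clear if $I^\circ$ is the whole active set. If it is not, the Goldman--Tucker theorem on strict complementarity in linear programming gives $w_0\in W$ with $\nabla c_i(z)^\top w_0>0$ for all active $i\notin I^\circ$. Then $w_0\notin\cT$, and the half-space $\cT+\R_+w_0$ of $W$ is critical. The claim follows.

By \eqref{cross} and the claim, there is a critical $w\in W\setminus\cT$ with $v^\top H_\mu w=0$ for all $v\in\cT$ and all multipliers $\mu$. Its $\xi$-component is nonzero, since $(-p,1)^\top w=0$. Lemma \ref{lem:mult}(ii), applied to $f-\gamma|\xi-x|^2$, gives a multiplier $\mu'$ with $w^\top H_{\mu'}w>0$. So $H_{\mu'}$ is positive definite on $W$. Take $\mu^*=(1-s)\mu'+s\mu^\circ$ with small $s>0$.

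(ii) Let $I=\supp\mu$ and $\zeta=\mu^*-\mu$, extended as above. If $z_\nu\in M$ along a subsequence, use $\mu_\nu+\zeta(z_\nu)$. These vectors tend to $\mu^*$. For large $\nu$ they are positive on $I^\circ$ and agree with $\mu_\nu$ elsewhere, so they are multipliers.

Otherwise we show that $\mu$ itself is definite. For large $\nu$, let $y_\nu$ be the nearest point of $M$ to $z_\nu$. Along a subsequence, $(z_\nu-y_\nu)/|z_\nu-y_\nu|$ tends to a unit vector $w\perp\cT$. For active $i$ we have $c_i(z_\nu)\ge0=c_i(y_\nu)$, with equality when $i\in I$. Hence $w$ lies in the linearized cone and in $W_I$. So $w$ is critical, and $w\in W$. Since $I$ has defect at most one,
\[
W_I=W=\cT+\R w .
\]
The polynomial $\sum_i\zeta_i(y_\nu)c_i$ and its gradient vanish at $y_\nu$. Its value at $z_\nu$ is nonnegative, because $c_i(z_\nu)=0$ on $I$ and $\zeta_i(y_\nu)>0$ on $I^\circ\setminus I$. Dividing by $|z_\nu-y_\nu|^2$ and passing to the limit gives
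\[
w^\top(H_\mu-H_{\mu^*})w=\sum_i\zeta_i\,w^\top\nabla^2c_i(z)w\ge0 .
\]
Together with \eqref{cross}, this shows that $H_\mu\succeq H_{\mu^*}\succ0$ on $W_I$.
\end{proof}

\subsection{Finitely Converging Hierarchy of SDPs}

Let $d\ge2$ bound the degrees of all $g^{(k)}_j$ and $h_\ell$, and put
\[
r_1=\lceil d/2\rceil+r_0-1 .
\]
We first treat large $\lambda$, where no sample is exceptional.

\begin{lemma}[\textbf{Large dual variables}]\label{lem:large}
Under Assumption \ref{ass:eb}, there is $\Lambda>0$ such that $f_{a,\lambda}\in\Q^{(k)}_{2r_1}$ for all $a\in\Xi$, $\lambda\ge\Lambda$ and $k$.
\end{lemma}

\begin{proof}
Let $\lambda>0$, and let $z=(x,G_k(x))$ minimize $f=f_{a,\lambda}$ on $Z_k$. Then
\[
\lambda|x-a|^2\le G_k(a)-G_k(x)\le C|x-a|,
\]
so $|\nabla f(z)|\le C$. By Lemma \ref{lem:mult}, there are multipliers $\delta_j$ for $t-g_j^{(k)}$ and $\sigma_\ell$ for $h_\ell$, bounded independently of $(a,\lambda)$. The $t$-component of the multiplier rule gives $\sum_j\delta_j=1$.

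Put $P=\sum_j\delta_jg_j^{(k)}-\sum_\ell\sigma_\ell h_\ell$ and $u=\xi-x$. Taylor's formula gives
\begin{equation}\label{lagr}
f=f(z)+\sum_j\delta_j(t-g^{(k)}_j)+\sum_\ell\sigma_\ell h_\ell+F,\qquad F=\lambda|u|^2+u^\top A(\xi)u,
\end{equation}
where $f(z)\ge0$ and $A(\xi)=\int_0^1(1-s)\nabla^2P(x+su)\,ds$. The polynomial $u^\top Au$ is a combination, with bounded coefficients, of monomials $u^\beta$ with $2\le|\beta|\le d$. It suffices to show that $C|u|^2\pm u^\beta\in\Q_{2r_1}(h)$.

We have
\[
4R-|u|^2=2(R-|\xi|^2)+2(R-|x|^2)+|\xi+x|^2\in\Q_{2r_0}(h).
\]
For $1\le j\le\lceil d/2\rceil$, the polynomial $(4R)^{j-1}|u|^2-|u|^{2j}$ is $4R-|u|^2$ times an SOS of degree at most $2j-2$. So it lies in $\Q_{2r_1}(h)$. Write $\beta=\beta'+\beta''$ with $1\le|\beta'|,|\beta''|\le\lceil d/2\rceil$. Since $|u|^{2|\beta'|}+|u|^{2|\beta''|}\pm2u^\beta$ is SOS, the claim follows.
\end{proof}

\begin{theorem}[\textbf{Finite convergence without convexity}]\label{thm:main}
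Let Assumptions \ref{ass:arch} and \ref{ass:eb} hold, and let $g$ be any piecewise polynomial. There are a real algebraic set $E\subsetneq\R^m$ and constants $C,\theta>0$ with the following property. For every $N$, all $a_1,\dots,a_N\in\Xi\setminus E$ and every $0<\eps<\beps$,
\[
\max\eqref{AD}=\min\eqref{EP}\qquad\text{whenever}\quad r\ge Cs^{-\theta},\quad s=\min\Big\{1,\ \beps-\eps,\ \min_i\dist(a_i,E)\Big\}.
\]
The set $E$ and the constants do not depend on $N$, the samples or the radius.
\end{theorem}

\begin{proof}
Take $E$ from Section \ref{sec:exc}, fix a block $k$, and put $\Omega=(\Xi\setminus E)\times(0,\infty)$. Let $(a,\lambda)\in\Omega$. By Proposition \ref{prop:def}(i), the zeros of $f_{a,\lambda}$ in $Z_k$ are isolated, so there are finitely many. They form a semi-algebraic family, so their number is bounded on $\Omega$. We may therefore fix one $D$ for all applications of Proposition \ref{prop:stable}. Define
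\[
T(a,\lambda)=\inf\{T\ge1:f_{a,\lambda}\text{ has a $(D,T)$-certificate on }c^{(k)}\}.
\]

We claim that $T$ is finite and locally bounded on $\Omega$. If not, there is a sequence $(a_\nu,\lambda_\nu)\to(a,\lambda)$ in $\Omega$, possibly constant, along which $T\to\infty$. Put $f_\nu=f_{a_\nu,\lambda_\nu}$. These polynomials are nonnegative on $Z_k$ and converge to $f_{a,\lambda}$.

Around each zero $z^j$ of $f_{a,\lambda}$ in $Z_k$, take a closed ball containing no other zero. Minimize $f_\nu$ over its intersection with $Z_k$. The minimizers $z_\nu^j$ tend to $z^j$, so eventually they are local minimizers on $Z_k$. Lemma \ref{lem:mult}(ii) gives bounded multipliers at these points. By Proposition \ref{prop:def}(ii), along a subsequence we may take them to converge to definite multipliers. Proposition \ref{prop:stable} bounds $T$ along this subsequence, which proves the claim.

By quantifier elimination, $T$ is semi-algebraic. For $0<\sigma\le1$, let $\Theta(\sigma)$ be its supremum over the compact set
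\[
\{(a,\lambda):a\in\Xi,\ \dist(a,E)\ge\sigma,\ \sigma\le\lambda\le\Lambda\}\subset\Omega,
\]
with $\Theta(\sigma)=1$ if this set is empty. The function $\Theta$ is finite, nonincreasing and semi-algebraic. Hence $\Theta(\sigma)\le C\sigma^{-\theta}$. The norms $\|f_{a,\lambda}\|$ are bounded for $a\in\Xi$ and $\lambda\le\Lambda$. So Lemma \ref{lem:remove} gives
\[
f_{a,\lambda}\in\Q^{(k)}_{2r}\qquad\text{for } a\in\Xi,\quad\dist(a,E)\ge\sigma,\quad\lambda\ge\sigma,\quad r\ge C\sigma^{-\theta},
\]
where Lemma \ref{lem:large} covers $\lambda\ge\Lambda$. By Lemma \ref{lem:lambda}, every maximizer of $\Phi_\eps$ is at least $C^{-1}s^\theta$. The theorem now follows from \eqref{crit}.
\end{proof}

\begin{corollary}[\textbf{Random samples}]\label{cor:prob}
In Theorem \ref{thm:main}, let each $a_i$ have a Lebesgue density. Independence is not required. Then, almost surely, the hierarchy converges finitely for every $\eps\in(0,\beps)$.

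If the densities are bounded by $\varrho\ge1$ and $0<\beta<1$, then with probability at least $1-\beta$, \eqref{AD} is exact for all $\eps\in(0,\beps)$ and all
\[
r\ge C\max\{\varrho N/\beta,\ 1/(\beps-\eps)\}^\theta .
\]
\end{corollary}

\begin{proof}
The set $E$ is null. By the tube estimate of \cite{Won}, the volume of $\{a\in\Xi:\dist(a,E)<\sigma\}$ is at most $C\sigma$ for $\sigma\le1$. Apply a union bound over the samples.
\end{proof}

For fixed $g$ and $h$, the exact SDP thus has size polynomial in $\varrho N/\beta$ and $1/(\beps-\eps)$.

The moment counterpart of \eqref{AD} is
\begin{equation}\tag{AM$_r$}\label{AM}
\min\Big\{\frac1N\sum_{i,k}L_{ik}(t)\ :\ \sum_kL_{ik}(1)=1\ \forall i,\quad\frac1N\sum_{i,k}L_{ik}(|\xi-a_i|^2)\le\eps^2\Big\}.
\end{equation}
Here $L_{ik}$ ranges over the linear functionals on polynomials of degree at most $2r$ that are nonnegative on $\Q^{(k)}_{2r}$.

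\begin{corollary}[\textbf{Recovery of optimal distributions}]\label{cor:rec}
In Theorem \ref{thm:main}, fix the samples, the radius and an integer $d'\ge2$. For all large $r$, \eqref{AM} attains the value $V(\eps)$. Every optimal solution agrees, up to degree $d'$, with the moments of finitely supported measures $\pi_{ik}$ on $Z_k$. The $\xi$-marginal of $\frac1N\sum_{i,k}\pi_{ik}$ solves \eqref{EP}.
\end{corollary}

\begin{proof}
Take an optimal distribution and an optimal coupling of it with $\widehat{\mathbb P}$. Split the coupling by sample and by a block that attains $g$, and lift each part to $\Gamma_k$. This gives a feasible point of value $V(\eps)$.

Let $\lambda$ maximize $\Phi_\eps$. Let $b_{ik}$ be a vector of generators of the ideal of the zeros of $f_{a_i,\lambda}$ in $Z_k$. By quadratic growth, for small $\delta>0$ the polynomial $f_{a_i,\lambda}-\delta|b_{ik}|^2$ is nonnegative on $Z_k$, has the same zeros, and keeps definite multipliers. So it lies in $\Q^{(k)}$ by Proposition \ref{prop:stable}. For large $r$, every feasible point then satisfies
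\[
\frac1N\sum_{i,k}L_{ik}(t)-V(\eps)\ \ge\ \frac1N\sum_{i,k}L_{ik}(f_{a_i,\lambda})\ \ge\ \frac\delta N\sum_{i,k}L_{ik}(|b_{ik}|^2)\ \ge\ 0 .
\]
At an optimum, $L_{ik}(|b_{ik}|^2)=0$. By the Cauchy--Schwarz inequality, $L_{ik}$ annihilates each entry of $b_{ik}$ times any polynomial of degree at most $r$.

Let $\varphi_j$ be Lagrange polynomials for the zeros $z^j$. Each monomial $P$ of degree at most $d'$ is congruent to $\sum_jP(z^j)\varphi_j^2$ modulo the ideal. So for large $r$, $L_{ik}(P)=\sum_jL_{ik}(\varphi_j^2)P(z^j)$. This defines $\pi_{ik}$. The marginal is feasible for \eqref{EP}, and it is optimal because $g(\xi)\le t$ on $Z_k$.
\end{proof}

\section{Piecewise Convex Polynomials and Small Radii}\label{sec:unif}

In two situations no sample has to be excluded. Let $\omega(a)$ be the largest distance from $a$ to a minimizer of $g+\Lambda|\cdot-a|^2$ on $\Xi$. The companion hierarchy (FD$_r$) of \cite{DHCLJ} replaces the constraints of \eqref{AD} by
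\[
\sum_j\delta^{(k)}_{ij}g_j^{(k)}+\lambda|\xi-a_i|^2-\alpha_i\in\Q_{2r}(h),\qquad \delta_{ij}^{(k)}\ge0,\quad\sum_j\delta^{(k)}_{ij}=1 .
\]

\begin{theorem}[\textbf{Orders valid for all samples}]\label{thm:uniform}
Let Assumptions \ref{ass:arch} and \ref{ass:eb} hold, and let $a_1,\dots,a_N\in\Xi$ be arbitrary.
\begin{enumerate}
\item[(i)] For every loss, every $\eps>0$ and every $r\ge r_1$,
\[
0\le\min\eqref{EP}-\max\eqref{AD}\le\Lambda\Big(\eps^2-\avg\omega(a_i)^2\Big)_+ .
\]
\item[(ii)] If all $g^{(k)}_j$ and $-h_\ell$ are convex, then \eqref{AD} and {\rm(FD$_r$)} are exact whenever $\eps<\beps$ and $r\ge C\min\{1,\beps-\eps\}^{-\theta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:large}, $\max\eqref{AD}\ge\Phi_\eps(\lambda)$ for every $\lambda\ge\Lambda$. For $\lambda<\Lambda$, test $e(a_i,\lambda)$ at the minimizer that defines $\omega(a_i)$. This gives
\[
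\Phi_\eps(\lambda)\le\Phi_\eps(\Lambda)+(\Lambda-\lambda)\Big(\eps^2-\avg\omega(a_i)^2\Big),
\]
and the bound follows from \eqref{dual}.

(ii) By \eqref{lagr} and Lemma \ref{lem:lambda}, it suffices to show that $F\in\Q_{2r}(h)$ for $0<\lambda\le\Lambda$ and $r\ge C\lambda^{-\theta}$. The case $\lambda\ge\Lambda$ is contained in the proof of Lemma \ref{lem:large}.

Convexity gives $A(\xi)\succeq0$, so $F\ge\lambda|u|^2$. Apply \eqref{assemble} to $F$ in the variables $\xi$, with
\[
b=u,\qquad q=u^\top A(x)u,\qquad\delta=\lambda/m,\qquad\Delta=A-A(x).
\]
On $\Xi$ we have $|\Delta_{ij}|\le C_1|u|$ for a constant $C_1$. If $C_1|u|\le\delta/2$, then $\delta\pm\Delta_{ij}\ge\delta/2$. Otherwise $T_0F^2\ge T_0\lambda^2|u|^4\ge C_1|u|$, provided that $T_0=C\lambda^{-5}$ with $C$ large. So $F$ has a $(D,C\lambda^{-5})$-certificate with $D$ fixed, and Lemma \ref{lem:remove} applies.
\end{proof}

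If $\omega(a)=0$, then $a$ is stationary: the directional derivatives of $g$ at $a$ are nonnegative on the tangent cone of $\Xi$. Suppose that the samples are independent draws from a distribution that is not concentrated on stationary points. Then $\mathbb E\,\omega^2>0$. By part (i) and the strong law of large numbers, almost surely for all large $N$, the order $r_1$ is exact for all $\eps\le\frac12(\mathbb E\,\omega^2)^{1/2}$. On a ball, $r_1=\lceil d/2\rceil$ is the first order of the hierarchy.

The proof of \cite[Theorem 4.1]{DHCLJ} uses its Hessian condition only when $\lambda=0$. What part (ii) adds is the bound on the order.

\section{Sharpness of the Hypotheses}\label{sec:sharp}

\subsection{The Exact Constraint Qualification}

\begin{theorem}[\textbf{Characterization by Abadie's condition}]\label{thm:abadie}
Let Assumption \ref{ass:arch} hold, and let $\Xi$ have interior points. The following are equivalent.
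\begin{enumerate}
\item[(a)] Abadie's condition holds.
\item[(b)] For every piecewise polynomial loss there is $C$ such that, for every $N$ and almost every $(a_1,\dots,a_N)\in\Xi^N$, the hierarchy \eqref{AD} converges finitely for all but at most $CN$ radii in $(0,\beps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $B_a$ be the set of $\lambda>0$ for which, in some block, $f_{a,\lambda}$ has a zero $z\in Z_k$ with $(z,p)\in\cD_1$. By \eqref{dimD}, the set $\{(a,\lambda):\lambda\in B_a\}$ has dimension at most $m$. So for almost every $a$, the set $B_a$ is finite and has at most $C$ elements.

Let $a\notin E$ and $0<\lambda\notin B_a$. Each zero of $f_{a,\lambda}$ in $Z_k$ has a multiplier by Lemma \ref{lem:mult}(i). Its support has defect zero, so it is definite because $a\notin E_3$. The zeros are therefore finite in number, and $f_{a,\lambda}\in\Q^{(k)}$ by Proposition \ref{prop:stable}. It remains to show that, for almost all samples, each $\lambda\in\bigcup_iB_{a_i}$ maximizes $\Phi_\eps$ for at most one $\eps$.

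Call $(a,\lambda)$ a \emph{tie} if $g+\lambda|\cdot-a|^2$ has several minimizers on $\Xi$. For fixed $\lambda>0$, the concave function $e(a,\lambda)-\lambda|a|^2$ of $a$ is not differentiable at a tie. So these $a$ form a null set. By Fubini's theorem, for almost all samples there is no tie $(a_{i'},\lambda)$ with $\lambda\in B_{a_i}$ and $i'\ne i$.

For $i'=i$ we argue as for $E_2$. Given $(z,p)\in\cD_1$, at most one $\lambda$ makes $x$ a non-unique minimizer of $g(\xi)-p^\top\xi+\lambda|\xi-x|^2$ on $\Xi$. So the $a$ that have a tie at some $\lambda\in B_a$ form a set of dimension less than $m$.

In the absence of ties, Danskin's theorem shows that $\Phi_\eps$ is differentiable at $\lambda$. The equation $\Phi_\eps'(\lambda)=0$ then determines $\eps$.

(b)$\Rightarrow$(a). Suppose that a unit vector $w$ lies in the linearized cone at $x_0\in\Xi$ but not in the tangent cone. Put
\[
l(v)=-w^\top v+\rho\,|v-(w^\top v)w|_\infty .
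\]
This is a maximum of linear forms, each equal to $-1$ at $w$. For large $\rho$ it is positive on the nonzero tangent vectors, because the tangent cone is closed. Hence there are $\rho'>0$ and $\gamma\in(0,1]$ such that
\[
G(\xi):=l(\xi-x_0)+\rho'|\xi-x_0|^2\ge\gamma|\xi-x_0|\quad\text{on }\Xi .
\]
Fix $\eps_0>0$. Let $\lambda_1=\gamma/(4\diam\Xi)$, $\eta=\lambda_1\eps_0^2$ and $g=\min\{G-\eta,0\}$.

For $\lambda\le\lambda_1$ and $a\in\Xi$, the point $x_0$ minimizes $G+\lambda|\cdot-a|^2$ on $\Xi$. So $e(a,\lambda)=\min\{0,\lambda|a-x_0|^2-\eta\}$. Take any samples, any $\eps\ge\eps_0$ and any maximizer $\lambda$ of $\Phi_\eps$. From $-\eta\le V(\eps)\le-\lambda\eps^2$ we get $\lambda\le\lambda_1$. Some sample satisfies $\lambda|a_i-x_0|^2\le\eta$, since otherwise a small decrease of $\lambda$ would increase $\Phi_\eps$.

For this sample, $f_{a_i,\lambda}$ vanishes at $z=(x_0,-\eta)\in Z_1$. If $f_{a_i,\lambda}=\sigma_0+\sum_j\sigma_jc^{(1)}_j$ with SOS $\sigma_j$, then differentiating at $z$ shows that $(\sigma_j(z))_{j\ge1}$ is a multiplier. But $(w,-1)$ lies in the linearized cone at $z$, and
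\[
\nabla f_{a_i,\lambda}(z)^\top(w,-1)\le2\lambda\diam\Xi-1<0 .
\]
So no multiplier exists. By \eqref{crit}, no order is exact, for any samples and any $\eps\ge\eps_0$. Since $\Xi_*=\{x_0\}$, for small $\eps_0$ the samples with $\beps>\eps_0$ have positive measure. So (b) fails.
\end{proof}

\subsection{Examples}

\begin{example}[\textbf{Abadie's condition allows exceptional radii}]\label{ex:abadie}
Let $h=(\xi_2,\ \xi_2^3-\xi_1^4,\ 1-\xi_2,\ 3-|\xi|^2)$. At the origin, the tangent and linearized cones are both the upper half-plane. Elsewhere the active gradients are independent. So Abadie's condition holds.

Take $g=3\xi_2+\xi_1-\xi_1^2$ and one sample $a=(a',a'')\in\Xi$ with $a'>1/2$. Put $\eps=|a|$ and $\lambda=1/(2a')<1$. Since $\xi_2\ge\xi_1^2$ on $\Xi$,
\[
g+\lambda|\xi-a|^2-\lambda|a|^2=(3-2\lambda a'')\xi_2+(\lambda-1)\xi_1^2+\lambda\xi_2^2\ge0\quad\text{on }\Xi .
\]
So $V(\eps)=g(0)=0$. As $g_*<0$, we have $\eps<\beps$. For any maximizer $\lambda'$ of $\Phi_\eps$, the origin minimizes $g+\lambda'|\cdot-a|^2$. The tangent directions $\pm(1,0)$ then force $\lambda'=\lambda$.

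Substituting $\xi_2=0$ and $t=g(\xi_1,0)$ in a representation of $f_{a,\lambda}$ would give $(\lambda-1)\xi_1^2\ge-C\xi_1^4$ near $0$. This is impossible. So Abadie's condition cannot replace the error bound in Theorem \ref{thm:main}.
\end{example}

In the next two examples, $\Xi=\{1-|\xi|^2\ge0\}\subset\R^3$ and $P=\xi_1^4\xi_2^2+\xi_1^2\xi_2^4+\xi_3^6-3\xi_1^2\xi_2^2\xi_3^2$ is the Motzkin form. It is nonnegative and not SOS. We use a crude quantitative version of a well-known obstruction; sharp bounds on the cube are announced in \cite{Opt}.

\begin{lemma}\label{lem:motz}
Fix finitely many polynomials $c_i$ with $c_i(0)>0$. There is $\gamma>0$ such that, for $\delta\ge0$ and $r\ge1$, $P+\delta\in\Q_{2r}(c)$ implies $r^8\delta^{1/6}\ge\gamma$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of representations with $r^8\delta^{1/6}\to0$. We may assume that $0<\delta\le1$. Write $P+\delta=\sum_{i\ge0}c_i|p_i|^2$ with $c_0=1$ and polynomial vectors $p_i$ of degree at most $r$.

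The $p_i$ are uniformly bounded on a fixed cube around $0$. By Markov's inequality, they differ there from their cubic Taylor polynomials by $O(r^8|\xi|^4)$. So on $|y|\le1$, the vectors $\delta^{-1/2}p_i(\delta^{1/6}y)$ are bounded and differ from cubics by $o(1)$. Hence $P+1$ is a limit of SOS sextics, and so it is SOS. Its leading form $P$ is then SOS, a contradiction.
\end{proof}

\begin{example}[\textbf{Exceptional samples exist}]
Let $g=P-|\xi|^2$, $N=1$ and $a_1=0$. Then $\beps=1$ and $e(0,\lambda)=\min\{0,\lambda-1\}$. For each $\eps\in(0,1)$, the only maximizer is $\lambda=1$. Substitute $t=g(\xi)$ in a representation of $f_{0,1}=t+|\xi|^2$. The result contradicts Lemma \ref{lem:motz} with $\delta=0$. So no order is exact at any radius in $(0,\beps)$.
\end{example}

\begin{example}[\textbf{The saturation radius is the threshold}]\label{ex:sat}
Let $g=P$, and take any samples with $\beps>0$. If \eqref{AD} is exact with maximizer $\lambda$, then $t+4\lambda\in\Q^{(1)}_{2r}$. This is because $e\ge0$ and $4-|\xi-a_1|^2\in\Q_2(h)$. Substituting $t=P(\xi)$ multiplies degrees by at most $6$. So Lemma \ref{lem:motz} gives $r^{48}\lambda\ge\gamma'$ for some $\gamma'>0$. For $\eps>\beps$ we have $\lambda=0$, and no order is exact.

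Now let $\beps/2<\eps<\beps$ and $\eps'=2\eps-\beps$. We have $P\le C\dist(\cdot,\Xi_*)^2$ on $\Xi$. Moving each sample the fraction $\eps'/\beps$ of the way to $\Xi_*$ gives $V(\eps')\le C(\beps-\eps)^2$. Also,
\[
V(\eps')\ge\Phi_{\eps'}(\lambda)=V(\eps)+\lambda(\eps^2-\eps'^2)\ge\lambda(\beps-\eps)\beps/2 .
\]
So $\lambda\le C(\beps-\eps)/\beps$. As $\eps\uparrow\beps$, the exact order therefore grows at least like $(\beps-\eps)^{-1/48}$. A power of $1/(\beps-\eps)$ is thus needed in Theorem \ref{thm:main}.
\end{example}

\subsection{Strengths and Limitations}

Theorem \ref{thm:main} holds for each given loss, with no perturbation of its coefficients and no change to the SDP. Unlike asymptotic convergence, it needs a constraint qualification, an exceptional set and $\eps<\beps$. The results above show that none of the three can be dropped.

The constants $C$ and $\theta$ are not explicit, and we do not claim that the dependence on $N$ is optimal. If $\Xi$ has no interior points, it may lie inside $E$; Theorem \ref{thm:uniform} still applies in that case.

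\section{Conclusion and Outlook}\label{sec:end}

Under an error bound and below the saturation radius, the lifted Lasserre hierarchy is almost surely exact at a finite order for every piecewise polynomial loss. Some questions remain:
\begin{itemize}
\item the best exponent of $N$ in Corollary \ref{cor:prob};
\item samples drawn from lower-dimensional supports;
\item min--max models, in which the optimal decision makes the loss depend on the samples.
\end{itemize}

\appendix
\section{Technical Details}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
Omit $k$ and write $z=(x,G(x))$. The two bounds on $t$ are inactive near $\Gamma$.

(i) Let $(w,w')$ lie in the linearized cone at $z$. By Abadie's condition, there are $s_\nu\downarrow0$ and $\xi_\nu=x+s_\nu w+o(s_\nu)\in\Xi$. Then
\[
t_\nu:=\max\{G(\xi_\nu),\,G(x)+s_\nu w'\}=G(x)+s_\nu w'+o(s_\nu).
\]
So $(w,w')$ is tangent to $Z$, and $\nabla f(z)^\top(w,w')\ge0$. Farkas' lemma gives a multiplier.

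(ii) For $(\xi,t)$ near $\Gamma$, let $\xi'$ be a nearest point of $\Xi$ and put $t'=\max\{t,G(\xi')\}$. Then $(\xi',t')\in Z$. As $G$ is locally Lipschitz, there is a constant $\kappa$ with
\begin{equation}\label{lifteb}
\dist(y,Z)\le\kappa\sum_i(-c_i(y))_+\quad\text{for $y$ near }\Gamma .
\end{equation}
Projecting $z+sw$ onto $Z$ and letting $s\downarrow0$ gives, for every $w$,
\[
\nabla f(z)^\top w+\kappa|\nabla f(z)|\sum_{i\text{ active}}\big(-\nabla c_i(z)^\top w\big)_+\ge0 .
\]
By separation, $\nabla f(z)=\sum_{i\text{ active}}\mu_i\nabla c_i(z)$ with $0\le\mu_i\le\kappa|\nabla f(z)|$.

Now let $w$ be critical, and let $I_0$ be the set of active $i$ with $\nabla c_i(z)^\top w=0$. Consider the linear program
\[
\min_v\big\{\nabla f(z)^\top v+w^\top\nabla^2f(z)w\ :\ \nabla c_i(z)^\top v+w^\top\nabla^2c_i(z)w\ge0\ \ \forall i\in I_0\big\}.
\]
For feasible $v$, the point $z+sw+s^2v/2$ is within $o(s^2)$ of $Z$ by \eqref{lifteb}. So the optimal value lies in $[0,+\infty]$. The dual program maximizes $w^\top H_\mu w$ over all multipliers, and it is feasible. Linear programming duality gives a multiplier with $w^\top H_\mu w\ge0$.
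\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BM} L. Baldi and B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. Math. Program. 200, 2023. arXiv:2111.11258.
\bibitem{Opt} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. Real Algebraic Geometry. Springer, 1998.
\bibitem{CMS} P. Cannarsa, A. Mennucci and C. Sinestrari. Regularity results for solutions of a class of Hamilton--Jacobi equations. Arch. Ration. Mech. Anal. 140, 1997.
\bibitem{CZ} C. Cartis and W. Zhu. When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations. arXiv:2611.12697, 2026.
\bibitem{CAPT} D. Cifuentes, S. Agarwal, P. A. Parrilo and R. R. Thomas. On the local stability of semidefinite relaxations. Math. Program. 193, 2022.
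\bibitem{DHCLJ} N. D. Dizon, Q. Y. Huang, T. D. Chuong, G. Li and V. Jeyakumar. Convergent lifted Lasserre hierarchy of SDPs for minimizing expectation of piecewise polynomial loss over Wasserstein balls. arXiv:2602.20660, 2026.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 2016.
\bibitem{GK} R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. Math. Oper. Res. 48, 2023.
\bibitem{Huang} L. Huang. Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930, 2026.
\bibitem{HNY} L. Huang, J. Nie and Y.-X. Yuan. Finite convergence of Moment-SOS relaxations with non-real radical ideals. arXiv:2309.15398, 2023.
\bibitem{IT} J. Itoh and M. Tanaka. The dimension of a cut locus on a smooth Riemannian manifold. T\^ohoku Math. J. 50, 1998.
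\bibitem{KS} T.-L. Kriel and M. Schweighofer. On the exactness of Lasserre relaxations and pure states over real closed fields. Found. Comput. Math. 19, 2019.
\bibitem{LP} G. M. Lee and T. S. Pham. Generic properties for semialgebraic programs. SIAM J. Optim. 27, 2017.
\bibitem{Mar} M. Marshall. Positive Polynomials and Sums of Squares. AMS, 2008.
\bibitem{Nie} J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. Math. Program. 146, 2014.
\bibitem{NieBook} J. Nie. Moment and Polynomial Optimization. SIAM, 2023.
\bibitem{Rob} S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal. 13, 1976.
\bibitem{Sch} C. Scheiderer. Sums of squares on real algebraic curves. Math. Z. 245, 2003.
\bibitem{Won} R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math. 159, 1993.
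\bibitem{ZZ} S. Zhang and S. Zhong. Moment relaxations for data-driven Wasserstein distributionally robust optimization. arXiv:2505.19278, 2025.
\end{thebibliography}

\end{document}
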